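# Trading Rate for Sparsity in Perfectly Private Matrix-Vector Multiplication with Very Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the distributed multiplication of a private sparse matrix by a public vector. Existing schemes keep the workers' tasks sparse by leaking information about the matrix. We ask what sparsity costs in download rate when privacy stays perfect. We assume fixed linear decoders and work in the limit where the matrix is large and the fraction of non-zero entries per column tends to zero. For every pattern of stragglers and colluding workers, the trade-off is governed by a sparse pad drawn independently of the input. It follows that tasks of vanishing density cost exactly as much as linear secret sharing against unions of two coalitions. Suppose that any $K\ge2$ of $N$ workers must suffice and the field size is $q\ge N$. Without collusion, the optimal rate at task density $\rho$ is $(K-2+h_q(\rho))/K$, where $h_q$ is the $q$-ary entropy function. With $z$ colluding workers, we determine the optimal rate if $K\le 2z$ or $\rho=0$, and to within $1/(2\log_2q)$ otherwise. At any rate above the optimum for $\rho=0$, tasks whose density is at most a fixed positive power of the density of an i.i.d. input leak a constant fraction of its entropy.

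## I. Introduction

Many learning algorithms multiply one large data matrix by a long sequence of vectors. In the chief/worker setting, the chief encodes the matrix $\mathbf A$ into tasks $\mathbf B_1,\dots,\mathbf B_N$, and worker $i$ returns $\mathbf B_i\mathbf x$. Some workers may straggle, and some may collude to learn about $\mathbf A$. Secret sharing solves both problems. However, it produces dense tasks, so the workers gain nothing when $\mathbf A$ is sparse.

Xhemrishi, Bitar and Wachter-Zeh [1] obtain sparse tasks by giving up some privacy. They distribute $\mathbf R$ and $\mathbf A+\mathbf R$ over two clusters of workers, where $\mathbf R$ is a sparse pad that depends on $\mathbf A$. Both matrices have the size of $\mathbf A$. But the number of rows of the tasks, which determines the download, is also a resource. In this work, we ask how much sparsity it can buy when no leakage is allowed.

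*Related work:* The trade-off between sparsity and leakage is developed further in [2]–[5]. The works [3], [4] optimize it for shares of the size of $\mathbf A$, any two of which recover $\mathbf A$, and perfect privacy forces such shares to be dense [4]. Larger thresholds with collusion are left open in [3]. Without a sparsity constraint, ramp secret sharing [6] attains the optimal rate $(K-z)/K$, cf. [7]. Khalesi and Elia [8] use covering codes to sparsify tasks in a non-private setting. We use covering codes for our pads.

Sparse secrets also appear in distributed point functions, which compress the shares of a vector of weight one. Their information-theoretic versions are built from private information retrieval (PIR) and need an honest majority [9]. Unions of two coalitions decide feasibility in secure computation [10]. The rate $1-2z/K$ arises for quadratic functions in homomorphic secret sharing [11]. None of these works constrains the density of the shares.

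Our scheme borrows several ideas. Lemma 4 is a statement about PIR with preprocessing [12]. It adapts the finite-difference technique of Henzinger and Ragavan [13], see also [14], to rate near one and to privacy against all servers but one. Lemma 3 uses expansion in the manner of batch codes [15]. We use one random value per coalition, as in replicated secret sharing [16], and sharings that vanish on prescribed workers, as in [17].

*Contributions and organization:* Section II sets up the model, which assumes fixed linear decoders and inputs of vanishing density. Section III introduces pads that are independent of the input, bounds their density and constructs them. In Section IV we prove that such pads characterize the trade-off between rate and density for all straggler and collusion patterns (Theorem 1). We deduce that vanishing density costs the same as linear secret sharing against doubled coalitions (Theorem 2), and evaluate this cost for the two clusters of [1]. For threshold patterns and $q\ge N$, Theorem 3 gives the whole trade-off curve when $z=1$ or $K\le2z$. Otherwise it gives both endpoints and bounds in between. Theorem 4 bounds the leakage at higher rates. Our constructions are asymptotic, and we claim no gain at moderate sparsity levels such as the value $0.93$ used in [1].

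## II. Preliminaries

*Notation:* We write $[N]=\{1,\dots,N\}$ and $(a)^+=\max\{a,0\}$. The restriction of a tuple $\mathbf b=(\mathbf b_1,\dots,\mathbf b_N)$ to $Y\subseteq[N]$ is $\mathbf b_Y$. Equality in distribution is denoted by $\sim$. Entropy and mutual information to base $q$ are $\mathrm H_q$ and $\mathrm I_q$. We put
$$h_q(\rho)=\rho\log_q(q-1)-\rho\log_q\rho-(1-\rho)\log_q(1-\rho)$$
for $\rho\le1-1/q$, and $h_q(\rho)=1$ for larger $\rho$.

**Definition 1** (Density). The density of a random matrix is its expected fraction of non-zero entries, taken as zero for an empty matrix. A matrix with $m$ rows is *$\delta$-sparse* if every column has at most $\delta m$ non-zero entries.

Density is one minus the sparsity level of [1]. If $\mathbf X$ has $\ell$ entries and density at most $\rho$, subadditivity and concavity give
$$\mathrm H_q(\mathbf X)\le\ell\,h_q(\rho).\tag{1}$$

*System model:* The chief applies an arbitrary randomized encoding to $\mathbf A\in\mathbb F_q^{m\times n}$ and obtains tasks $\mathbf B_i\in\mathbb F_q^{m_i\times n}$, $i\in[N]$. We fix two non-empty families $\Gamma$ and $\mathcal Z$ of subsets of $[N]$.

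1. *Stragglers:* The responses of any $I\in\Gamma$ suffice. That is, there are fixed matrices $\mathbf D_{I,i}$ with $\sum_{i\in I}\mathbf D_{I,i}\mathbf B_i=\mathbf A$. The chief applies them to the responses $\mathbf B_i\mathbf x$.
2. *Collusion:* A scheme is *perfectly private* if, for each coalition $Z\in\mathcal Z$, the distribution of $\mathbf B_Z$ is the same for all admissible inputs. Then $\mathrm I_q(\mathbf A;\mathbf B_Z)=0$ for every distribution on these inputs.
3. *Cost:* Worker $i$ returns $m_i$ symbols, and we call $m_i/m$ its *load*. It performs one multiplication per non-zero entry of $\mathbf B_i$.

**Definition 2** (Achievability). Let $\boldsymbol\lambda\in\mathbb R_{\ge0}^N$ and $0\le\rho\le1-1/q$. The pair $(\boldsymbol\lambda,\rho)$ is *achievable* if for every $\eta>0$ there is a $\delta>0$ with the following property. For all large $m$ and all $n$, some perfectly private scheme for $\delta$-sparse inputs has loads at most $\lambda_i+\eta$ and task densities at most $\rho+\eta$.

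In the *threshold model*, $\Gamma$ consists of all sets of size $K$ and $\mathcal Z$ of all sets of size at most $z$, where $1\le z<K\le N$. The *rate* at common load $\lambda$ is $1/(K\lambda)$. The *capacity* $C(\rho)$ is the supremum of the rates achievable at density $\rho$, or zero if there are none.

In the *two-cluster model* of [1], there are $N_1$ untrusted and $N_2$ partly trusted workers. A coalition is either the whole untrusted cluster or at most $z$ partly trusted workers. We require that any $K_1\ge1$ untrusted workers together with any $K_2>z$ partly trusted workers suffice.

## III. Trading Rate for Sparsity

We first study an object that involves no sparse input. Section IV shows that it determines the achievable pairs.

**Definition 3** (Linear sharing). A linear sharing for $(\Gamma,\mathcal Z)$ consists of a subspace $\mathcal L\subseteq\prod_i\mathbb F_q^{\ell_i}$ and a linear map $\psi:\mathcal L\to\mathbb F_q^\kappa$, $\kappa\ge1$, which gives the *secret* of a vector. With $\mathcal L_Y=\{\mathbf b\in\mathcal L:\mathbf b_Y=\mathbf 0\}$, we require that

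- (i) $\psi(\mathbf b)$ is a linear function of $\mathbf b_I$ for each $I\in\Gamma$;
- (ii) $\psi(\mathcal L_Z)=\mathbb F_q^\kappa$ for each $Z\in\mathcal Z$.

Its loads are $\ell_i/\kappa$.

This is ordinary linear secret sharing. We put $\mathcal N=\ker\psi$ and $\mathcal N_Y=\mathcal N\cap\mathcal L_Y$. The number of dimensions of the secret exposed to $Y$ is $d(Y)=\kappa-\dim\psi(\mathcal L_Y)$. By (i),
$$\kappa-d(Y)\le\sum_{i\in I\setminus Y}\ell_i\qquad\text{for all }I\in\Gamma.\tag{2}$$

*Independent sparse pad:* The classical scheme takes a vector with the desired secret and adds a uniform element of $\mathcal N$. We replace the uniform distribution by one that meets a weaker requirement.

**Definition 4** (Pad). A random vector $\mathbf r\in\mathcal N$ is a *pad* if for all $Z,Z'\in\mathcal Z$ and all $\mathbf b\in\mathcal L_{Z'}$,
$$(\mathbf r+\mathbf u+\mathbf b)_Z\sim(\mathbf r+\mathbf u)_Z,\tag{3}$$
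where $\mathbf u$ is uniform on $\mathcal N_{Z'}$ and independent of $\mathbf r$. The density of the pad is the largest density of its parts $\mathbf r_i$.

The vectors $\mathbf u$ and $\mathbf b$ may be dense. Our scheme will need them in only a small fraction of the positions.

**Lemma 1.** *Every pad satisfies $d(Z\cup Z')\le\mathrm H_q(\mathbf r_Z)$ for all $Z,Z'\in\mathcal Z$.*

*Proof.* Let $T_0\subseteq T$ be the restrictions to $Z$ of $\mathcal N_{Z'}\subseteq\mathcal L_{Z'}$. By rank-nullity and (ii),
$$\dim T/T_0=(\dim\mathcal L_{Z'}-\dim\mathcal N_{Z'})-(\dim\mathcal L_{Z\cup Z'}-\dim\mathcal N_{Z\cup Z'})=d(Z\cup Z').$$
By (3), the distribution of the coset $\mathbf r_Z+T_0$ is invariant under translation by $T/T_0$. Hence no coset has probability above $q^{-d(Z\cup Z')}$. ∎

Conversely, suppose that $d(Z\cup Z')=0$. Every $\mathbf b\in\mathcal L_{Z'}$ then has the same secret as some $\mathbf b'\in\mathcal L_{Z\cup Z'}$. The difference $\mathbf b-\mathbf b'$ lies in $\mathcal N_{Z'}$ and agrees with $\mathbf b$ on $Z$. It is absorbed by $\mathbf u$, which gives the following.

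**Observation 1.** *If $d(Z\cup Z')=0$, then (3) holds for this pair and every $\mathbf r$. In particular, the zero vector is a pad if and only if $d(Z\cup Z')=0$ for all $Z,Z'\in\mathcal Z$.*

To construct non-zero pads we use the fact that linear codes asymptotically attain the sphere-covering bound [18]. Precisely, for $0\le\rho_0\le1-1/q$ there are matrices $\mathbf H\in\mathbb F_q^{\ell'\times\ell}$, with $\ell'/\ell$ arbitrarily close to $h_q(\rho_0)$, such that every $\mathbf s\in\mathbb F_q^{\ell'}$ equals $\mathbf H\phi(\mathbf s)$ for a vector $\phi(\mathbf s)$ of weight at most $\rho_0\ell$. For $\rho_0=0$ we take $\ell'=0$.

**Lemma 2.** *Consider the threshold model with $q\ge N$, and let $0\le\rho\le1-1/q$. There are linear sharings with all $\ell_i=\ell$ and a pad of density at most $\rho$, for which $\kappa/\ell$ is arbitrarily close to*

- *(a) $(K-z)h_q(\rho)$, if $\rho>0$;*
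- *(b) $K-2z+h_q(\rho/z)$, if $K>2z$;*
- *(c) $K-2z+z\rho q/(q-1)$, if $K>2z$.*

*Proof.* Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. Below, $f=\sum_{j<K}\mathbf f_jX^j$ is a polynomial with vector coefficients. Any $K$ evaluations determine $f$. Its lowest $j$ coefficients can be chosen to make it vanish at any $j$ points. These two facts give (i) and (ii) in each construction.

(a) Take $\rho_0=\rho$. Let $\mathcal L$ consist of all $\mathbf b$ for which some $f$ satisfies $\mathbf H\mathbf b_i=f(\alpha_i)$ for all $i$. The secret is $(\mathbf f_z,\dots,\mathbf f_{K-1})$, so $\kappa=(K-z)\ell'$. Put $\mathbf r_i=\phi(f^*(\alpha_i))$, where $f^*$ is uniform of degree less than $z$.

The syndromes $f^*(\alpha_i)$, $i\in Z$, are independent and uniform. The space $\mathcal N_{Z'}$ contains all tuples of vectors from $\ker\mathbf H$ that vanish on $Z'$. Hence $(\mathbf r+\mathbf u)_{Z\setminus Z'}$ is uniform and independent of $(\mathbf r+\mathbf u)_{Z\cap Z'}$. Adding $\mathbf b\in\mathcal L_{Z'}$ changes only the former, so (3) holds.

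(b) Take $\rho_0=\rho/z$. Let $\mathcal L$ consist of all $(f(\alpha_i))_i$ with $\mathbf f_j\in\mathbb F_q^\ell$, and let the secret be
$$(\mathbf H\mathbf f_{2z-1},\ \mathbf f_{2z},\dots,\mathbf f_{K-1}).$$
Thus $\kappa=(K-2z)\ell+\ell'$. Put $\mathbf r_i=\sum_{j<z}\alpha_i^j\phi(\mathbf s_j)$ with independent uniform $\mathbf s_j$. Then $\mathbf r\in\mathcal N$, and its density is at most $\rho$.

If $|Z\cup Z'|<2z$, then $d(Z\cup Z')=0$ and Observation 1 applies. Otherwise $Z$ and $Z'$ are disjoint and of size $z$. With $P=\prod_{i\in Z'}(X-\alpha_i)$, the space $\mathcal N_{Z'}$ consists of the evaluations of $Pg$, where $\deg g<z$ and $\mathbf H\mathbf g_{z-1}=\mathbf 0$. Every tuple $\mathbf b_Z$ is the evaluation of $Pg$ for exactly one $g$ of degree less than $z$. Lagrange interpolation gives $\mathbf g_{z-1}=\sum_{i\in Z}\omega_i\mathbf b_i$ with non-zero scalars $\omega_i$. So $\mathbf u_Z$ is uniform on the kernel of the map $\mathbf b_Z\mapsto\mathbf H\sum_{i\in Z}\omega_i\mathbf b_i$. This map sends $\mathbf r_Z$ to
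$$\sum_{j<z}\Big(\sum_{i\in Z}\omega_i\alpha_i^j\Big)\mathbf s_j .$$
Some inner sum is non-zero, because a Vandermonde matrix is invertible. The displayed vector is therefore uniform. Hence $(\mathbf r+\mathbf u)_Z$ is uniform on $\mathbb F_q^{z\ell}$, and (3) holds.

(c) Construction (a) with $\mathbf H$ the identity has ratio $K-z$ and density $1-1/q$. Construction (b) with $\ell'=0$ has ratio $K-2z$ and the zero pad. Take direct sums of copies of the two, with independent pads. ∎

## IV. Coded Computing with Sparsity and Perfect Privacy

We now turn a linear sharing with a pad into a scheme. A first attempt is to send the pad alone wherever the input is zero, and a dense sharing elsewhere. This reveals the support of the input. We therefore move the input onto a union of small random sets, one for each coalition, and arrange that no coalition can detect its own set.

### A. Task creation and distribution

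The first tool prevents the non-zero entries from piling up in one place.

**Lemma 3.** *Let $L,k\ge1$, let $G$ be a multiple of $k$, and put $\xi=(3e\,2^{L+1})^{-3}$. Consider $G$ groups of $L+1$ slots each. The slots can be partitioned into blocks of size $k$ with the following property. Given any set $S$ of at most $\xi G/k^4$ groups, one can discard one slot of each group in $S$ so that every block contains at most two of the remaining slots of $S$.*

*Proof.* Choose the partition uniformly at random. Fix $S$ with $|S|=s\le\xi G/k^4$, and reveal the blocks of its slots one at a time. Call a slot a *repeat* if its block was hit before. Given the past, a slot is a repeat with probability at most $sk/G$. The probability that some set of $s$ groups has at least $4s/3$ repeats is thus at most
$$\Big(\frac{eG}{s}\Big)^s2^{(L+1)s}\Big(\frac{sk}{G}\Big)^{4s/3}\le3^{-s}.$$
Since $\sum_{s\ge1}3^{-s}<1$, we can fix a partition for which this happens for no $s\geq 1$ in the range.

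Call a block *crowded* if it contains $j\ge3$ slots of $S$. It then contributes $j-1\ge2j/3$ repeats. So fewer than $2s$ slots of $S$ lie in crowded blocks, and some group has at most one such slot. Discard that slot, or any slot if there is none. Remove the group from $S$ and continue with the smaller set.

Consider the first group that keeps a slot in a given block. At that time the block was not crowded, and all slots ever kept in it belong to groups that were still in $S$. Hence at most two are kept. ∎

The second tool provides the random sets. For odd $M$ and $t\ge1$, put
$$\beta=2^{1-M}\binom{M-1}{(M-1)/2},\qquad\theta=\frac\beta{4M},\qquad\Delta=\Big\lfloor\frac t2+\frac{\beta t}4\Big\rfloor .$$
Let $Q=\{\pm1\}^t\subset\mathbb Z^t$. Let $\mathcal Y\subseteq Q$ be the Hamming ball of radius $\Delta$ around the all-one point, and put $k=|\mathcal Y|$. For $p\in Q$ let $S(p)=\{w\in Q:|\langle p,w\rangle|\ge\theta t\}$. By Hoeffding's inequality,
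$$k\ge(1-e^{-\beta^2t/8})\,2^t,\qquad|S(p)|\le2e^{-\theta^2t/2}\,2^t.\tag{4}$$

Let $\mathcal P$ be the span of the functions $Q\to\mathbb F_q$ that depend on at most $\Delta$ coordinates. For any $c\in Q$, the products $\prod_{j\in T}\mathbb 1_{w_j\ne c_j}$ with $|T|\le\Delta$ form a basis of $\mathcal P$. By Möbius inversion, the coefficient indexed by $T$ is a signed sum of the values at the points obtained from $c$ by flipping subsets of $T$. This gives the following property.

(P) For $c,y\in Q$, the value $F(y)$ of every $F\in\mathcal P$ is a fixed linear combination of values $F(w)$, where $w$ is within distance $\Delta$ of $c$ and agrees with $c$ wherever $y$ does.

In particular, restriction to $\mathcal Y$ is a bijection from $\mathcal P$ to $\mathbb F_q^{\mathcal Y}$. Define $\mathbf g_w\in\mathbb F_q^{\mathcal Y}$ by $F(w)=\sum_{y\in\mathcal Y}\mathbf g_w(y)F(y)$ for all $F\in\mathcal P$. For $y\in\mathcal Y$, the vector $\mathbf g_y$ is the unit vector at $y$.

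**Lemma 4.** *If $y$ is the coordinate-wise product of $p_1,\dots,p_M\in Q$, then $\mathbf g_y$ lies in the span of the vectors $\mathbf g_w$ with $w\in S(p_1)\cup\dots\cup S(p_M)$.*

*Proof.* We may assume that $y$ lies in none of the sets $S(p_\mu)$. For $\sigma\in\{\pm1\}^M$, let $P^\sigma=\sum_\mu\sigma_\mu p_\mu$. Its entries are odd. Let $c^\sigma\in Q$ be its vector of signs.

For uniform $\sigma$, we have $\mathbb E[\operatorname{sign}(\sum_\mu\sigma_\mu)\prod_\mu\sigma_\mu]=(-1)^{(M-1)/2}\beta$. Indeed, averaging over $\sigma_M$ leaves only the event that the other signs sum to zero. Applying this to each coordinate gives
$$\mathbb E\Big[\langle c^\sigma,y\rangle\prod_\mu\sigma_\mu\Big]=(-1)^{(M-1)/2}\beta t.$$
So $|\langle c^\sigma,y\rangle|\ge\beta t$ for some $\sigma$. Replacing $\sigma$ by $-\sigma$ if needed, we get $\langle c^\sigma,y\rangle\le-\beta t$. Thus $c=c^\sigma$ is at distance at least $(1+\beta)t/2$ from $y$.

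Every point $w$ in (P) is obtained from $y$ by changing at least $\beta t/4$ coordinates to agree with $c$. Each change raises the inner product with $P^\sigma$ by at least two. Therefore
$$\langle P^\sigma,w\rangle\ge\langle P^\sigma,y\rangle+\frac{\beta t}2>-M\theta t+\frac{\beta t}2=M\theta t .$$
Hence $w\in S(p_\mu)$ for some $\mu$, and (P) gives the claim. ∎

Fix a linear sharing with a pad. List the coalitions as $Z_1,\dots,Z_M$, repeating one if needed to make $M$ odd. Fix $L\ge1$ and, for small $\delta$, choose
$$t=\Big\lfloor\frac14\log_2\frac{\xi}{\delta\kappa L}\Big\rfloor .$$
Let $G$ be the least multiple of $k$ with $G\kappa L\ge m$. Fix a partition as in Lemma 3, and index the slots of each block by $\mathcal Y$. The chief encodes each column of $\mathbf A$ as follows, using fresh randomness for every column and block.

1. *Spreading.* Append zeros and split the column into $G$ groups of $L$ symbols from $\mathbb F_q^\kappa$. At most $\delta m\le\xi G/k^4$ groups are non-zero. Apply Lemma 3 to them. If a group has symbols $\mathbf a_1,\dots,\mathbf a_L$ and discards slot $j^*\in\{0,\dots,L\}$, write $\mathbf a_j-\mathbf a_{j^*}$ into its slot $j$, where $\mathbf a_0=\mathbf 0$. Zero groups write zeros. Every block now has at most two non-zero slots.

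2. *Relocating.* In each block, choose $y,y'\in\mathcal Y$ that include the non-zero slots. Draw $p_1,\dots,p_M$ uniformly subject to having product $y$. Independently draw $p'_1,\dots,p'_M$ with product $y'$. For $w\in Q$ put
$$J_w=\{\mu\in[M]:w\in S(p_\mu)\cup S(p'_\mu)\}.$$
By Lemma 4 there are symbols $\mathbf v_w\in\mathbb F_q^\kappa$, zero whenever $J_w=\emptyset$, such that the content of each slot $\tilde y$ equals $\sum_w\mathbf g_w(\tilde y)\mathbf v_w$.

3. *Padding.* For each $w\in Q$, form
$$\mathbf r^w+\mathbf b^w+\sum_{\mu\in J_w}\mathbf u^{w,\mu}.\tag{5}$$
Here $\mathbf r^w$ is a copy of the pad and $\mathbf u^{w,\mu}$ is uniform on $\mathcal N_{Z_\mu}$, all independent. If $J_w=\emptyset$, then $\mathbf b^w=\mathbf 0$. Otherwise $\mathbf b^w$ is a fixed vector with secret $\mathbf v_w$ that vanishes on $Z_{\min J_w}$, which exists by (ii).

The corresponding column of $\mathbf B_i$ consists of the $i$-th parts of the vectors (5), over all blocks and all $w$.

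### B. Analysis of the scheme

**Theorem 1.** *For any $q$, $\Gamma$ and $\mathcal Z$, the pair $(\boldsymbol\lambda,\rho)$ is achievable if and only if, for every $\eta>0$, some linear sharing with loads at most $\lambda_i+\eta$ has a pad of density at most $\rho+\eta$.*

*More precisely, fix $\eta>0$ and a linear sharing with a pad of density $\rho_0$. For suitable $L$, all small $\delta$ and all $m$ large in terms of $\delta$, the scheme above is perfectly private for $\delta$-sparse inputs. Its loads are at most $(1+\eta)\ell_i/\kappa$, and its task densities are at most $\rho_0+\delta^{\gamma}$, where $\gamma=\theta^2/8$. Decoding one product takes $O(m\log(1/\delta))$ field operations.*

*Proof.* *Privacy:* Fix $Z=Z_\nu$ and a block, and condition on all $p_\mu$ and $p'_\mu$. We claim that the restriction of (5) to $Z$ is distributed as
$$\Big(\mathbf r^w+\sum_{\mu\in J_w\setminus\{\nu\}}\mathbf u^{w,\mu}\Big)_Z.\tag{6}$$
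The term $\mathbf u^{w,\nu}$ vanishes on $Z$. So does $\mathbf b^w$ if $J_w=\emptyset$ or $\min J_w=\nu$. In the remaining case, (3) with $Z'=Z_{\min J_w}$ removes $\mathbf b^w$. This proves the claim.

The vectors (5) are conditionally independent. By (6), the conditional distribution of the view of $Z$ therefore depends only on the sets $J_w\setminus\{\nu\}$. These sets are determined by the points $p_\mu,p'_\mu$ with $\mu\ne\nu$, which are independent and uniform whatever $y$ and $y'$ are. So the view has the same distribution for every content of the block. Blocks and columns use independent randomness, and perfect privacy follows.

*Sparsity:* By (4), the fraction of points $w$ with $J_w\ne\emptyset$ is at most
$$4Me^{-\theta^2t/2}=O\big(\delta^{\theta^2/(8\ln2)}\big).$$
This is below $\delta^\gamma$ for small $\delta$. At all other points, the workers receive only the pad.

*Load:* We have $m_i=\ell_i2^tG(L+1)/k$. As $m\to\infty$, the load tends to $(\ell_i/\kappa)(1+1/L)2^t/k$. Choose $L$ large, and note that $2^t/k\to1$ as $\delta\to0$.

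*Straggler tolerance:* The vector (5) has secret $\mathbf v_w$. By (i), the tasks of any $I\in\Gamma$ give all $\mathbf v_w$. These give the slot contents, and $\mathbf a_j$ is the difference between slots $j$ and $0$ of its group. All three maps are linear and fixed, so the chief can apply them to the responses.

The first and third maps cost $O(m)$. The second is the transpose of the extension of $F\in\mathcal P$ from $\mathcal Y$ to $Q$. This extension consists of a fast Möbius transform, a truncation and the inverse transform. Its transpose costs $O(t2^t)$ per block, and $O(mt)$ in total.

*Converse:* Take any perfectly private scheme for $\delta$-sparse inputs with $\delta m\ge1$. Let $\mathcal L$ consist of all $\mathbf b$ for which $\sum_{i\in I}\mathbf D_{I,i}\mathbf b_i$ is the same for all $I\in\Gamma$. Let $\psi(\mathbf b)\in\mathbb F_q^m$ be this common value. Then (i) holds, and the loads are those of the scheme.

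Fix a column index. Let $\mathbf r$ be that column of the tasks when $\mathbf A=\mathbf 0$. For $\mathbf v$ of weight at most one, let $\mathbf r'$ be that column of the tasks when $\mathbf A$ has $\mathbf v$ there and zeros elsewhere. Let $Z,Z'\in\mathcal Z$. By privacy against $Z'$, we can couple $\mathbf r$ and $\mathbf r'$ so that they agree on $Z'$. Then $\mathbf r'-\mathbf r$ lies in $\mathcal L_{Z'}$ and has secret $\mathbf v$. By linearity, (ii) holds.

Now let $\mathbf b\in\mathcal L_{Z'}$ have secret $\mathbf v$, so that $\mathbf r'-\mathbf r-\mathbf b\in\mathcal N_{Z'}$. For an independent uniform $\mathbf u\in\mathcal N_{Z'}$,
$$(\mathbf r+\mathbf b+\mathbf u)_Z\sim(\mathbf r'+\mathbf u)_Z\sim(\mathbf r+\mathbf u)_Z,$$
where the second step is privacy against $Z$. The vectors $\mathbf b$ that satisfy (3) form an additive group, and those just considered generate $\mathcal L_{Z'}$. So $\mathbf r$ is a pad.

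A mixture of pads is a pad. Choosing the column index uniformly at random thus gives a pad whose parts have the densities of the tasks. ∎

### C. The optimal trade-offs

Let $\mathcal Z^{(2)}=\{Z\cup Z':Z,Z'\in\mathcal Z\}$.

**Theorem 2.** *For any $q$, $\Gamma$ and $\mathcal Z$, the pair $(\boldsymbol\lambda,0)$ is achievable if and only if, for every $\eta>0$, there is a linear sharing for $(\Gamma,\mathcal Z^{(2)})$ with loads at most $\lambda_i+\eta$.*

*Proof.* Sufficiency follows from Observation 1 and Theorem 1. For necessity, Theorem 1 gives a linear sharing for $(\Gamma,\mathcal Z)$ with loads at most $\lambda_i+\eta$ and a pad of density at most $\eta$. Let $V=\bigcap_{Y\in\mathcal Z^{(2)}}\psi(\mathcal L_Y)$. By Lemma 1 and (1),
$$\frac{\dim V}\kappa\ge1-|\mathcal Z|^2\,h_q(\eta)\sum_i(\lambda_i+\eta).$$
The right side tends to one as $\eta\to0$. The space $\psi^{-1}(V)$, with secrets in $V$, is a linear sharing for $(\Gamma,\mathcal Z^{(2)})$ with loads $\ell_i/\dim V$. ∎

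**Corollary 1.** *Consider the two-cluster model with $q\ge\max\{N_1,N_2\}$. Load $\lambda_1$ per untrusted worker and load $\lambda_2$ per partly trusted worker are achievable at density zero if and only if*
$$(K_2-z)\lambda_2\ge1\qquad\text{and}\qquad K_1\lambda_1+(K_2-2z)^+\lambda_2\ge1 .$$

*Proof.* We apply Theorem 2. Necessity follows from (2) with $d(Y)=0$. First let $Y$ be the untrusted cluster together with $z$ responding partly trusted workers. Then let $Y$ be $\min\{2z,K_2\}$ responding partly trusted workers.

For sufficiency, put $z'=\min\{z,K_2-z\}$. The partly trusted workers get evaluations of a polynomial $f$ of degree less than $K_2$ with coefficients in $\mathbb F_q^{K_1}$. The untrusted workers get evaluations of a polynomial $g$ of degree less than $K_1$ with coefficients in $\mathbb F_q^{z'}$. The secret consists of the difference $g-(\mathbf f_z,\dots,\mathbf f_{z+z'-1})$, both read as $K_1z'$ symbols, and of all higher coefficients of $f$.

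Every secret has a sharing in which $g=0$ and $f$ vanishes at any given $z$ points. It also has a sharing in which $f$ vanishes at any given $2z$ points: choose $f$ first, with $f=0$ if $K_2\le2z$, and then $g$. This attains the corner $\lambda_2=1/(K_2-z)$, $\lambda_1=z'\lambda_2/K_1$.

If $K_2>2z$, the region has a second corner $\lambda_1=0$, $\lambda_2=1/(K_2-2z)$. It is attained by Lemma 2(b) with $\rho=0$ on the partly trusted cluster. Direct sums give the segment between the corners. ∎

For $K_2\ge3z$, the first corner downloads at most $2m$ symbols, which is the least that the scheme of [1] downloads. In the limit of very sparse inputs, the leakage can thus be removed with vanishing task density and no extra download.

**Theorem 3.** *Consider the threshold model with $q\ge N$ and $0\le\rho\le1-1/q$. If $K\le2z$, then $C(\rho)=(K-z)h_q(\rho)/K$. If $K>2z$, then*
$$\max\Big\{h_q\Big(\frac\rho z\Big),\ \frac{z\rho q}{q-1}\Big\}\ \le\ K\,C(\rho)-(K-2z)\ \le\ z\,h_q(\rho),$$
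*and the resulting bounds on $C(\rho)$ differ by less than $1/(2\log_2q)$. In particular, $C(0)=(K-2z)^+/K$ for every $z$, and*
$$C(\rho)=\frac{K-2+h_q(\rho)}K\qquad\text{for }z=1 .$$

*Proof.* The lower bounds follow from Lemma 2 and Theorem 1. For the upper bound, let the common load $\lambda$ be achievable at density $\rho$, and take the sharing and pad given by Theorem 1. Inside a set of $K$ workers, choose disjoint $Z,Z'$ with $|Z|=\min\{z,K-z\}$ and $|Z'|=z$. By (1), (2) and Lemma 1,
$$1\le(\lambda+\eta)\big[(K-2z)^++\min\{z,K-z\}\,h_q(\rho+\eta)\big].$$
Let $\eta\to0$. The claim about the gap follows from $h_q(\rho)\le\rho+1/\log_2q$ and $z/K<1/2$. ∎

**Remark 1.** The scheme with two non-colluding shares $\mathbf R$ and $\mathbf A+\mathbf R$ has $K=2$, $z=1$ and rate $1/2$. At this point Theorem 3 forces $\rho=1-1/q$, in agreement with [4]. Two separate parts of the matrix, one sent sparsely and one densely, give only the chord between the endpoints of the curve. For $z=1$ the capacity lies strictly above this chord.

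### D. Leakage above the capacity

We return to the input model of [1]. The entries of $\mathbf A$ are i.i.d., each non-zero with probability $\delta$ and then uniform on $\mathbb F_q^*$. The scheme must decode every input. Densities are now averaged over $\mathbf A$, and leakage is allowed.

**Theorem 4.** *Suppose that all tasks have density at most $\rho$. Let $I\in\Gamma$ and $Z,Z'\in\mathcal Z$ satisfy $d=m-\sum_{i\in I\setminus(Z\cup Z')}m_i>0$, and put $\tau=h_q(\rho)\sum_{i\in Z}m_i/d$. Then*
$$\mathrm I_q(\mathbf A;\mathbf B_Z)+\mathrm I_q(\mathbf A;\mathbf B_{Z'})\ \ge\ \delta\,d\,n\,\log_q\frac1{4(\delta+\tau\ln q)} .\tag{7}$$
*In the threshold model, fix a rate $R>R_0=(K-2z)^+/K$ and $0<c\le1$. If $\rho\le\delta^c$, then some coalition learns at least a fraction $\frac c2(1-R_0/R)-o(1)$ of $\mathrm H_q(\mathbf A)$ as $\delta\to0$.*

**Remark 2.** Below $R_0$, for $q\ge N$, small $\delta$ and large $m$, a total leakage of one bit suffices. Use our scheme for $2\delta$-sparse inputs. The input violates this bound with probability at most $ne^{-\delta m/3}$. In that event, the chief discards arbitrary slots and sets $J_w=[M]$ everywhere, which encodes any input. By (6), a coalition learns only whether the event occurred. The density is at most $(2\delta)^\gamma+ne^{-\delta m/3}$. So for $c<\gamma$ and $n$ subexponential in $m$, the relative leakage can vanish below $R_0$ and cannot vanish above it.

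*Proof of Theorem 4.* There is a $d\times m$ matrix of rank $d$ that annihilates $\mathbf D_{I,i}$ for all $i\in I\setminus(Z\cup Z')$. After row operations, it is the identity on some $d$ columns. Let $\mathbf A'$ consist of the corresponding rows of $\mathbf A$, and $\mathbf A''$ of the other rows. Applying this matrix to the decoding equation gives
$$\mathbf A'=\mathbf X+\mathbf Y,$$
where $\mathbf X$ is a function of $\mathbf B_Z$ and $\mathbf Y$ is a function of $(\mathbf B_{Z'},\mathbf A'')$.

Number the entries by $j\in[dn]$, and put $W_j=(\mathbf A'',A'_{<j},X_{<j})$. It carries the same information as $(\mathbf A'',A'_{<j},Y_{<j})$. The chain rule and the independence of the entries of $\mathbf A$ give
$$\sum_j\mathrm I_q(A'_j;X_j,W_j)\le\mathrm I_q(\mathbf A;\mathbf B_Z),\qquad\sum_j\mathrm I_q(A'_j;Y_j,W_j)\le\mathrm I_q(\mathbf A;\mathbf B_{Z'}).$$
Put $\tau_j=\mathrm H_q(X_j\mid W_j,A'_j)$. By (1), $\sum_j\tau_j\le\mathrm H_q(\mathbf X)\le\tau dn$.

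Let $\hat X_j$ be the most likely value of $X_j$ given $W_j$ and $A'_j=0$. It is a function of $W_j$. Consider the events $E=\{X_j\ne\hat X_j\}$ and $E'=\{Y_j\ne-\hat X_j\}$. They coincide when $A'_j=0$. The most likely value of a random variable is missed with probability at most its entropy in nats. So both events have probability at most $\pi_j=\delta+\tau_j\ln q$.

When $A'_j\ne0$, at least one of the two events occurs. Their conditional probabilities $a,a'$ given $A'_j\ne0$ thus satisfy $a+a'\ge1$. By data processing, with $D_q$ the binary divergence to base $q$,
$$\mathrm I_q(A'_j;X_j,W_j)\ge\delta\,D_q\big(a\,\|\Pr\{E\}\big)\ge\delta\Big(a\log_q\frac1{\pi_j}-\log_q2\Big).$$
The same holds for $Y_j$ with $a'$. The two mutual informations therefore sum to at least $\delta\log_q(1/(4\pi_j))$, a bound that is trivial if $\pi_j>1$. Summing over $j$ and applying Jensen's inequality gives (7).

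In the threshold model, choose $Z,Z'$ as in the proof of Theorem 3. Then $d=(1-R_0/R)m$ and $\tau=O(\delta^c\log(1/\delta))$. Divide (7) by $2\mathrm H_q(\mathbf A)=(2+o(1))\,mn\,\delta\log_q(1/\delta)$. ∎

## V. Conclusion and Future Directions

We studied the download cost of sparse tasks under perfect privacy, for very sparse inputs and fixed linear decoders. The problem is equivalent to finding a sparse pad for a linear sharing. Vanishing density costs the same as linear secret sharing against unions of two coalitions. In the threshold model without collusion and with $q\ge N$, a pad made of covering-code coset leaders attains the optimal rate at every density.

Three questions remain open. For $z\ge2$ and $K>2z$, the bounds of Theorem 3 do not meet at intermediate densities over a fixed field. By Theorem 1, closing this gap is a question about pads alone. Our exponent $\gamma$ is very small, and we do not know how close the task density can come to the input density near capacity. Finally, our converses do not cover decoders that are nonlinear or that depend on private state kept by the chief.
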